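# Approximate Extreme Points Under a Change of Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate extreme points support vector machine (AESVM) trains on a subset of the data whose convex hull, in kernel space, passes within squared distance $\epsilon$ of every data vector. This subset is recomputed whenever the kernel changes. We determine when it can be reused. For the Gaussian kernel and every $\epsilon\le 0.9$, a subset that is valid at one bandwidth is valid at all wider bandwidths. This fails for some $\epsilon<1$. If the convex weights are also reused, the error grows by a factor of at most $2$, and $2$ is optimal. The known comparison of kernel norms gives a factor exponential in the dimension. For arbitrary radial kernels in dimension at least two, we prove that three collinear points decide the question: up to absolute constants, approximate extreme points transfer from one kernel to another exactly when the function $3k(0)-4k(r)+k(2r)$ of the first dominates that of the second. In particular, all nonconstant $C^4$ radial kernels have the same approximate extreme points, up to a constant factor in $\epsilon$.

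## 1. Introduction

Model selection for a support vector machine (SVM) involves many training runs with different kernels. Nandan, Khargonekar and Talathi (2013) introduced AESVM to make each run cheaper. Take data $\mathbf X=\{x_1,\dots,x_N\}\subset\mathbb R^D$, labels $y_i=\pm1$, a feature map $\phi$, and hinge losses $l_i(w,b)=\max\{0,1-y_i(\langle w,\phi(x_i)\rangle+b)\}$. AESVM replaces the SVM objective $F_1$ by $F_2$, where

$$F_1(w,b)=\frac12\|w\|^2+\frac CN\sum_{i=1}^N l_i(w,b),\qquad F_2(w,b)=\frac12\|w\|^2+\frac CN\sum_{x_t\in \mathbf X^*}\beta_t\,l_t(w,b).$$

The *representative set* $\mathbf X^*$ is chosen so that each $\phi(x_i)$ is within squared distance $\epsilon$ of a convex combination of representatives. The coefficient $\beta_t$ is the total weight that $x_t$ receives in these combinations.

Because this condition is imposed in kernel space, Nandan et al. compute a new representative set for each Gaussian kernel $K_g(x,x')=e^{-g\|x-x'\|^2}$ in their grid. They observe that the sets grow with $g$, and attribute this to the growth of pairwise distances. There is also an opposing effect. Increasing $g$ spreads out the feature vectors being averaged, which can bring their average closer to the target.

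*We ask when the approximate extreme points for one kernel are also approximate extreme points for another.* Section 3 gives the following answers.

- For $\epsilon\le0.9$, a representative set for $K_g$ is one for every $K_{g'}$ with $g'\le g$. The number $0.9$ cannot be replaced by $1$.
- With the weights held fixed, replacing $g$ by $\lambda g$, where $\lambda\le 1$, multiplies each error by a number between $\lambda^2$ and $2$. Both bounds are sharp.
- For two radial kernels on $\mathbb R^D$, $D\ge2$, the worst ratio of their errors is attained, up to an absolute constant, by approximating the midpoint of a segment from its endpoints.

The contributions are of two kinds.

- *Theoretical:* Theorems 1 to 3, Corollaries 4 and 5, and Theorem 6 compare distances to convex hulls in different kernel spaces, with constants that do not depend on the dimension.
- *Algorithmic:* Corollaries 7 and 8 show that one representative set, with one vector $\beta$, serves an entire grid search.

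Section 2 reviews earlier work, and Section 3 contains the main results. Section 4 applies them to grid search. Section 5 compares them with published measurements, and Section 6 lists what remains open.

## 2. Related Work

### 2.1 Training set selection

*Extreme points in kernel space* were used for SVM training by Osuna and De Castro (2002). Nandan et al. (2013) introduced the approximate version studied here. Blum, Har-Peled and Raichel (2016) gave algorithms for finding small *approximate convex hulls* in a fixed Euclidean space. *Coresets* for SVMs, such as those of Tukan et al. (2020), approximate the objective for a fixed representation of the data. We have not found a result in this literature on how approximate convex hulls respond to a change of kernel.

### 2.2 Comparison of kernels

*Inclusion theorems* are the closest earlier results. By Aronszajn (1950), the inequality $\|\sum a_i\phi'(x_i)\|^2\le c\|\sum a_i\phi(x_i)\|^2$ holds for all points and all real coefficients exactly when $cK-K'$ is positive semidefinite. Steinwart, Hush and Scovel (2006) studied these inclusions for Gaussians, and Zhang and Zhao (2011) tabulated them for the common kernels.

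For passing from $K_g$ to $K_{\lambda g}$ with $\lambda<1$, the optimal $c$ is $\lambda^{-D/2}$. In the reverse direction no finite $c$ exists (Zhang and Zhao, Proposition 3.5). For the difference between one point and a convex combination, we replace these constants by $2$ and $\lambda^{-2}$.

*Testing on a few points* also appears in Vayer and Gribonval (2023). They note that a kernel distance between measures is bounded by a multiple of a Wasserstein distance exactly when this holds for pairs of points. Pairs are insufficient for our problem, since they cannot detect the cancellation of first-order terms in an average.

*Positive approximation operators* have long been controlled by their action on quadratics (Korovkin, 1953; Shisha and Mond, 1968). Theorem 6 adapts that argument. Theorem 3 uses three other classical ideas:

- subadditivity for negative definite functions (Berg and Forst, 1975);
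- concave majorants, as in interpolation theory (Bergh and Löfström, 1976);
- two-sided estimates for spherical means of cosines, as in Bray and Pinsky (2008).

## 3. Analysis of Representative Sets

### 3.1 Definition of the approximation errors

Let $K$ be a positive semidefinite kernel with feature map $\phi$. For a point $x$ and a finitely supported probability measure $\mu=\sum_i\mu_i\delta_{x_i}$, define

$$E_K(x,\mu)=\Big\|\phi(x)-\sum_i\mu_i\phi(x_i)\Big\|^2 .$$

For a finite nonempty set $S$, let $f_K(x,S)$ be the minimum of $E_K(x,\mu)$ over measures supported on $S$.

As in AESVM, the dataset is partitioned into blocks, each carrying a single label. A subset $\mathbf X^*$ meeting every block is *$(K,\epsilon)$-representative* if $f_K(x,\mathbf X^*\cap B)\le\epsilon$ for every block $B$ and every $x\in B$. The least size of such a subset is $M_K(\epsilon)$. The partition is arbitrary and stays fixed when the kernel changes.

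For the Gaussian kernel we write $E_g$, $f_g$ and $M_g$. Translate $x$ to the origin and put

$$t_i=\|x_i\|^2,\qquad v_i=e^{-t_i},\qquad A=\sum_i\mu_i(1-v_i),\qquad c_n(z)=\sqrt{2^n/n!}\;z^{\otimes n}.$$

Expanding $e^{2g\langle x_i,x_j\rangle}$ in its power series gives

$$E_g=\Big(\sum_i\mu_i(1-v_i^g)\Big)^2+\sum_{n\ge1}g^n\Big\|\sum_i\mu_iv_i^gc_n(x_i)\Big\|^2. \tag{1}$$

Rescaling the points by $\sqrt g$ reduces any given $g$ to $1$, and turns $g\,\partial_g$ into the derivative at $1$.

### 3.2 Properties for the Gaussian kernel

**Theorem 1** *For every $D$, $x$, $\mu$, $g>0$ and $0<\lambda\le1$,*

$$\lambda^2E_g(x,\mu)\le E_{\lambda g}(x,\mu)\le 2E_g(x,\mu).$$

*The factor $\lambda^2$ is optimal for each $\lambda$. No constant smaller than $2$ works for all $\lambda$.*

**Proof** Take $x=0$ and $g=1$.

*Upper bound.* For vectors $U,V$ and $0<c\le1$ we have

$$c\|U+V\|^2\le2\|U\|^2+c(1+c)\|V\|^2 .$$

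Apply this to the $n$th term of the expansion (1) of $E_\lambda$, with $c=\lambda^n$, $U=\sum\mu_iv_ic_n(x_i)$ and $V=\sum\mu_i(v_i^\lambda-v_i)c_n(x_i)$. The result is

$$E_\lambda\le2(E_1-A^2)+\Big\|\sum_i\mu_i\xi_i\Big\|^2,\qquad 
\xi_i=(1-v_i^\lambda)\oplus\bigoplus_{n\ge1}\sqrt{\lambda^n+\lambda^{2n}}\,(v_i^\lambda-v_i)\,c_n(x_i).$$

Since the weights are nonnegative, it suffices to prove $\|\xi_i\|\le\sqrt2(1-v_i)$. Put $a=v_i^\lambda$ and $b=v_i^{1-\lambda}$, so that $ab=v_i$. Using $\|c_n(x_i)\|^2=(2t_i)^n/n!$, we obtain

$$\|\xi_i\|^2=(1-a)^2+(1-b)^2\big(1+a^{1-\lambda}b^\lambda-2a^2\big).$$

If $a\le b$, this is at most $(1-a)^2+(1-b)(1-b^2)\le2(1-ab)^2$.

If $b\le a$, then $(1-a)(1+a)\le1-ab$, and therefore

$$\|\xi_i\|^2\le(1-ab)^2\big[(1+a)^{-2}+1+a-2a^2\big].$$

The bracket is at most $2$ because $(1+a)^{-2}\le1-a+a^2$.

*Lower bound.* We show that $E_g/g^2$ is nonincreasing. By rescaling, it is enough to prove $2E_g-\partial_gE_g\ge0$ at $g=1$. This quantity equals $\sum_{i,j}\mu_i\mu_jQ_{ij}$, where

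$$Q_{ij}=2-(2+t_i)v_i-(2+t_j)v_j+v_iv_j(2+\sigma-p)e^p,$$

with $\sigma=t_i+t_j$ and $p=2\langle x_i,x_j\rangle\le\sigma$. Taylor's formula gives

$$(2+\sigma-p)e^p=2+\sigma+(1+\sigma)p+B,\qquad B=\int_0^p(p-q)(\sigma-q)e^q\,dq\ge0 .$$

For $p\ge0$ we also have $B\ge\sigma p^2/2-p^3/6\ge\sigma p^2/3$. Substitution yields

$$\begin{aligned}
\frac{Q_{ij}}{v_iv_j}-(1+t_i)(1+t_j)p
&=(e^{t_j}-1)(e^{t_i}-1-t_i)+(e^{t_i}-1)(e^{t_j}-1-t_j)-t_it_jp+B\\
&\ge t_it_j(\sigma/2-p)+B .
\end{aligned}$$

The last expression is nonnegative if $p\le\sigma/2$. If $p>\sigma/2$, it is nonnegative because

$$t_it_j(p-\sigma/2)\le\frac{\sigma^2}{4}\cdot\frac p2\le\frac{\sigma p^2}4\le B .$$

Hence $\sum\mu_i\mu_jQ_{ij}\ge2\|\sum\mu_iv_i(1+t_i)x_i\|^2\ge0$.

*Optimality.* Both examples lie on a line. Equal weights at $\pm r$ give $E_g\sim3g^2r^4$ as $r\to0$, so $\lambda^2$ is optimal.

Next put equal weights at $L+1/n,L+2/n,\dots,L+1$. For any $g'>0$ we have $E_{g'}\ge1+e^{-g'}-2e^{-g'L^2}$. This is arbitrarily close to $2$ if we first take $g'$ small and then $L$ large. On the other hand, $E_g\to1+1/n$ as $g\to\infty$. ∎

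Replacing $\mu$ by $(1-\theta)\delta_x+\theta\mu$ multiplies every error by $\theta^2$. The factor $2$ is therefore needed even for arbitrarily small errors. By integration, the two inequalities also hold for dilations of every scale mixture of Gaussians, including the Laplace, Matérn and inverse multiquadric kernels.

When the weights are optimized again, the loss disappears for all but very large errors.

**Theorem 2** *Write $f_g=f_g(x,S)$ and let $0<\lambda\le1$.*

1. *If $f_g\le0.9$, then $f_{\lambda g}\le f_g$.*
2. *If $f_g\le0.2$, then $\lambda^2f_g\le f_{\lambda g}\le\lambda f_g/(1-\sqrt{f_g})^2$.*
3. *There are $D$, $x$ and $S$ with $f_1<1<f_{1/2}$.*

**Proof** For parts 1 and 2, assume $x=0\notin S$, since otherwise all errors vanish. Gaussian Gram matrices of distinct points are positive definite. Thus $f_g>0$ and the optimal weights are unique. By the envelope theorem, $f_g$ is differentiable, and its derivative is $\partial_gE_g$ evaluated at those weights.

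We estimate $f=f_1$ and its derivative $f'$ at $g=1$. Discard the points of weight zero, and set

$$K_{ij}=K_1(x_i,x_j),\quad u_i=\sum_jK_{ij}\mu_j,\quad m=\sum_i\mu_iv_i=1-A,\quad W=\sum_i\mu_iu_i,\quad\kappa=W-m .$$

Optimality makes $u_i-v_i$ independent of $i$. Averaging identifies the common value, so

$$u_i=v_i+\kappa,\qquad f=1-2m+W=A+\kappa. \tag{2}$$

Let $H(z)=z\log(1/z)$, with $H(0)=0$. Then

$$f'=2\sum_i\mu_iH(v_i)-\sum_{i,j}\mu_i\mu_jH(K_{ij}). \tag{3}$$

We bound the second sum by the tangent inequality $H(z)\le z\log(1/h)+h-z$. The choice of $h>0$ depends on the sign of $\kappa$.

*The case $\kappa\le0$.* Take $h=v_iv_j$. By (2), (3) and $t_i\ge1-v_i$,

$$f'\ge W-m^2-2\kappa\sum_i\mu_it_i\ge f-A^2+2(A-f)A\ge f(1-f). \tag{4}$$

*The case $\kappa>0$.* Take $h=u_iu_j/W$, as in the usual proof that entropy is subadditive. This gives

$$f'\ge H(W)+2\sum_i\mu_i\big[H(v_i)-H(v_i+\kappa)\big].$$

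The function $v\mapsto H(v)-H(v+\kappa)$ is concave on $[0,1-\kappa]$. This interval contains every $v_i$, since $u_i\le1$. The endpoint values are $-H(\kappa)$ and $H(1-\kappa)\ge\kappa(1-\kappa)$. Bounding the function below by its chord gives

$$f'\ge(1-W)\big[R(W)-2R(\kappa)\big]+2m\kappa, \tag{5}$$

where

$$R(z)=\frac{H(z)}{1-z}=\int_0^1\frac{z\,d\tau}{\tau+(1-\tau)z},\qquad R(1)=1 .$$

The integral shows that $R$ is increasing and concave. The logarithmic mean of $z$ and $1$ lies between $\sqrt z$ and $1$, so $z\le R(z)\le\sqrt z$.

*Part 1.* We claim that $f'>0$ whenever $f\le0.9$. For $\kappa\le0$ this follows from (4). For $\kappa>0$ and $W=1$ it follows from (5).

In the remaining case, (2) gives $m\ge0.1+\kappa$ and $1>W\ge0.1+2\kappa$. Thus $0<\kappa<0.45$ and

$$\frac{f'}{1-W}\ge R(0.1+2\kappa)-2R(\kappa)+P(\kappa),\qquad P(\kappa)=\frac{2\kappa(0.1+\kappa)}{0.9-2\kappa}.$$

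We use the values

$$R(0.1)=0.2558\ldots,\qquad R'(0.1)=1.7315\ldots,\qquad R(0.3)=0.5159\ldots$$

The tangent at $0.1$ gives $2R(\kappa)\le0.166+3.47\kappa$. Also $P(\kappa)\ge2.1\max(0,\kappa-0.1)$, because $6.2\kappa^2-2.11\kappa+0.189$ has negative discriminant. Consequently

$$\frac{f'}{1-W}\ge R(0.1+2\kappa)-0.166-3.47\kappa+2.1\max(0,\kappa-0.1).$$

The right side is concave on each of $[0,0.1]$ and $[0.1,0.45]$. Its values at $0$, $0.1$ and $0.45$ exceed $0.08$, $0.002$ and $0.007$, respectively. This proves the claim, which holds at every $g$ by rescaling.

Suppose now that $f_g\le0.9$ and $f_{g'}>f_g$ for some $g'<g$. At the first parameter after $g'$ where the function reaches the value $f_g$, its derivative is nonpositive. This contradicts the claim.

*Part 2.* The lower bound follows from Theorem 1. For the upper bound, suppose $f\le0.2$. If $\kappa>0$, use $1-W=f-2\kappa$ and $z\le R(z)\le\sqrt z$ in (5):

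$$\begin{aligned}
f'&\ge W(1-W)+2m\kappa-2(f-2\kappa)\sqrt\kappa\\
&=f-f^2+2\kappa A-2(f-2\kappa)\sqrt\kappa\\
&\ge f-f^2-\frac4{3\sqrt6}f^{3/2}\;\ge\; f(1-\sqrt f).
\end{aligned}$$

Here $(f-2\kappa)\sqrt\kappa$ is largest at $\kappa=f/6$, and $\sqrt{0.2}+4/(3\sqrt6)<1$. If $\kappa\le0$, the same bound follows from (4). Thus

$$\frac{d}{d\log g}\,\log\frac{f_g}{(1-\sqrt{f_g})^2}\ge1\qquad\text{whenever }f_g\le0.2 .$$

By part 1, this condition holds throughout $[\lambda g,g]$. Integrating proves the upper bound.

*Part 3.* Let $h>0$ be small, and take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_n$ with $n\ge h^{-2}$. Define $a,r>0$ by $e^{-a^2}=3h$ and $e^{-r^2}=h$. Let $x=0$, and let $S$ consist of

$$x_0=a\mathbf e_0,\qquad x_i=(a+\tfrac12)\mathbf e_0+r\mathbf e_i\quad(1\le i\le n).$$

Fix $g\in\{1/2,1\}$ and put $\eta=h^g$. For distinct $i,j\ge1$, as $h\to0$,

$$K_g(x,x_0)=3^g\eta,\quad K_g(x,x_i)=o(\eta^2),\quad K_g(x_0,x_i)=e^{-g/4}\eta,\quad K_g(x_i,x_j)=\eta^2 .$$

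By symmetry and convexity, it suffices to put weight $q$ on $x_0$ and spread the rest equally. Write $b=(1-q)\eta$, so that $\eta=b+q\eta$. Uniformly in $q\in[0,1]$,

$$E_g-1=q^2+b^2-2(3^g-e^{-g/4})qb+\frac{(1-q)^2(1-\eta^2)}n+o(q^2+b^2).$$

For $g=1/2$ we have $0<\sqrt3-e^{-1/8}<0.85$. Hence, for small $h$, the expression is positive for every $q$.

For $g=1$ the fraction is at most $b^2$. Choose $q=b=h/(1+h)$. Since $3-e^{-1/4}>2$, we get $E_1-1\le(-1+o(1))b^2<0$. ∎

### 3.3 Properties for all radial kernels

A *radial kernel* on $\mathbb R^D$ is a continuous positive semidefinite kernel $K(x,x')=k(\|x-x'\|)$. Define its *midpoint error* by

$$T_K(r)=E_K\Big(0,\frac{\delta_z+\delta_{-z}}2\Big)=\frac{3k(0)-4k(r)+k(2r)}2,\qquad\|z\|=r .$$

Every approximation error turns out to be comparable to an average of midpoint errors, and the same averaging measure works for all kernels.

**Theorem 3** *Let $D\ge2$. For every $x$ and $\mu$, there is a probability measure $\nu$ on $[0,\infty)$ such that every radial kernel $K$ on $\mathbb R^D$ satisfies*

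$$\frac1{24}\int T_K\,d\nu\le E_K(x,\mu)\le24\int T_K\,d\nu .$$

**Proof** Let $\theta$ be uniform on the unit sphere. By Schoenberg (1938), there is a finite positive measure $\rho$ on $[0,\infty)$ with

$$k(\|z\|)=\int\mathbb E\,e^{is\langle\theta,z\rangle}\,d\rho(s).$$

Take $x=0$ and $Z\sim\mu$, and define

$$\psi(\omega)=1-\mathbb E\,e^{i\langle\omega,Z\rangle},\qquad G(s)=\mathbb E|\psi(s\theta)|^2,\qquad G_0(s)=\mathbb E(1-\cos s\theta_1)^2 .$$

These functions do not depend on $K$, and

$$E_K(x,\mu)=\int G(s)\,d\rho(s),\qquad T_K(r)=\int G_0(sr)\,d\rho(s). \tag{6}$$

*Step 1: growth of $G$.* Apply the identity $1-UV=(1-U)+(1-V)-(1-U)(1-V)$ to $U=e^{i\langle\omega,Z\rangle}$ and $V=e^{i\langle\omega',Z\rangle}$. Since $\mathbb E|1-U|^2=2\operatorname{Re}\psi(\omega)$, the Cauchy–Schwarz inequality gives

$$|\psi(\omega+\omega')|^{1/2}\le|\psi(\omega)|^{1/2}+|\psi(\omega')|^{1/2}. \tag{7}$$

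Let $s>0$, $s'\ge0$ and $n=\max(2,\lceil s'/s\rceil)$. There are $n$ vectors of length $s$ whose sum has length $s'$. Indeed, the lengths $0$ and $ns$ are attainable, and the sphere is connected.

Apply one uniformly random rotation to all these vectors. Inequality (7) and Minkowski's inequality in $L^4$ give $G(s')\le n^4G(s)$. Either $n=2$ or $n\le3s'/(2s)$, so

$$G(s')\le\big(16+8(s'/s)^4\big)G(s). \tag{8}$$

*Step 2: construction of $\nu$.* Define

$$\widetilde G(\tau)=\min\Big\{4,\ \inf_{s>0}\big(16+8\tau/s^4\big)G(s)\Big\}.$$

This function is concave and nondecreasing. By (8) and $G\le4$,

$$G(s)\le\widetilde G(s^4)\le24G(s). \tag{9}$$

In particular, $\widetilde G(0+)=0$. Since $\widetilde G$ is bounded, its derivative tends to zero at infinity. Hence

$$\widetilde G(\tau)=\int_{(0,\infty)}\min(1,\tau/\sigma)\;\sigma\,d(-\widetilde G')(\sigma),$$

and the measure $\sigma\,d(-\widetilde G')$ has mass $\widetilde G(\infty)\le4$. Divide this measure by $4$, substitute $\sigma=4D^2/r^4$, and put any missing mass at $r=0$. This gives a probability measure $\nu$, independent of $K$, with

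$$\widetilde G(s^4)=4\int\chi(sr)\,d\nu(r),\qquad\chi(s)=\min\Big(1,\frac{s^4}{4D^2}\Big). \tag{10}$$

*Step 3: the midpoint error.* We claim that

$$\chi/6\le G_0\le4\chi. \tag{11}$$

We have $\mathbb E\theta_1^2=1/D$ and $\mathbb E\theta_1^4\le3/D^2$. The upper bound follows from $1-\cos z\le\min(2,z^2/2)$.

For the lower bound, put $\Omega(s)=\mathbb E\cos s\theta_1$, so that $G_0\ge(1-\Omega)^2$. If $s^2\le2D$, then

$$1-\Omega(s)\ge\frac{s^2}{2D}-\frac{s^4}{8D^2}\ge\frac{s^2}{4D},$$

which gives $G_0\ge\chi/4$.

If $s^2\ge2D$, it suffices to show $|\Omega(s)|\le\pi^{-1/2}$, because $(1-\pi^{-1/2})^2>1/6$. For $D=2$, this follows from $\Omega=J_0$ and $|J_0(s)|\le\sqrt{2/(\pi s)}$ (Szegő, 1975, Theorem 7.31.2). For $D\ge3$, the density of $\theta_1$ is unimodal, with maximum

$$p_D=\frac{\Gamma(D/2)}{\sqrt\pi\,\Gamma((D-1)/2)}\le\sqrt{\frac D{2\pi}} .$$

Its total variation is $2p_D$. Integration by parts gives $|\Omega(s)|\le2p_D/s\le\pi^{-1/2}$.

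Combining (9), (10) and (11), we obtain

$$\frac1{24}\int G_0(sr)\,d\nu(r)\le G(s)\le24\int G_0(sr)\,d\nu(r).$$

Integrate against $\rho$ and use (6). ∎

This yields the criterion for transferring representative sets.

**Corollary 4** *Let $K,K'$ be radial kernels on $\mathbb R^D$, $D\ge2$. Let $a,b,c\in[0,\infty]$ be the infima of the constants for which the following statements hold:*

- *$T_{K'}(r)\le a\,T_K(r)$ for all $r$;*
- *$E_{K'}(x,\mu)\le b\,E_K(x,\mu)$ for all $x$ and $\mu$;*
- *$M_{K'}(c\epsilon)\le M_K(\epsilon)$ for all datasets, partitions and $\epsilon>0$.*

*Then*

$$a/4\le c\le b\le576\,a .$$

*More generally, if $T_{K'}\le\Lambda(T_K)$ for a concave nondecreasing $\Lambda:[0,\infty)\to[0,\infty)$, then $E_{K'}\le24\,\Lambda(24E_K)$.*

**Proof** Theorem 3 and Jensen's inequality give

$$E_{K'}\le24\int\Lambda(T_K)\,d\nu\le24\,\Lambda\Big(\int T_K\,d\nu\Big)\le24\,\Lambda(24E_K).$$

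A linear $\Lambda$ gives $b\le576a$. Reusing a representative set and its weights gives $c\le b$.

For the remaining inequality, let $c'$ be any admissible value of $c$. Take the single block $\{-z,0,z\}$ with $\|z\|=r>0$, and let $\epsilon>T_K(r)$. Then $M_K(\epsilon)\le2$, so two of the three points form a $(K',c'\epsilon)$-representative set. Hence the triangle formed by their three images in $K'$-space has an altitude of length at most $\sqrt{c'\epsilon}$.

We may assume $T_{K'}(r)>0$. The triangle is isosceles. Let its legs have length $\ell$ and its base have length $\ell'$. Its altitudes have lengths $\sqrt{T_{K'}(r)}$ and $(\ell'/\ell)\sqrt{T_{K'}(r)}$.

Since $z$ is a sum of two vectors of length $2r$, the triangle inequality in $K'$-space gives $\ell\le2\ell'$. Therefore $T_{K'}(r)\le4c'\epsilon$. Let $\epsilon$ decrease to $T_K(r)$. ∎

Call two kernels *equivalent* if their errors $E(x,\mu)$ agree up to constant factors, uniformly in $x$ and $\mu$. Since $T_K$ depends only on the profile $k$, Corollary 4 supplies the same factors in every dimension $D\ge2$ in which both profiles define kernels.

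**Corollary 5** *Let $D\ge2$.*

1. *Every nonconstant $C^4$ radial kernel is equivalent to the Gaussian kernel. This includes the inverse multiquadrics and the Matérn kernels of smoothness $\alpha>2$.*
2. *Matérn kernels with distinct smoothness parameters in $(0,2]$ are inequivalent to each other and to the Gaussian kernel.*
3. *A Matérn kernel $K$ with $\alpha<2$ satisfies $E_K\le\mathrm{const}\cdot E_1^{\alpha/2}$, where $E_1$ is the Gaussian error. The exponent is optimal.*

**Proof** By (6) and (11), $T_K(r)\asymp\int\chi(sr)\,d\rho(s)$. For a nonconstant $C^4$ kernel, $0<\int s^4d\rho<\infty$. Therefore $T_K(r)\asymp\min(1,r^4)$.

For a Matérn kernel, $\rho$ has density of order $s^{-2\alpha-1}$ at infinity. Thus $T_K(r)\asymp1$ for $r\ge1$. For $r\le1$, its order is $r^{2\alpha}$ if $\alpha<2$, and $r^4\log(e/r)$ if $\alpha=2$. Corollary 4 now gives the upper bounds. Midpoints with $r\to0$ give the inequivalences and the optimality of the exponent. ∎

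**Remark** The assumption $D\ge2$ is needed. On the line, take rationally independent $\omega_1,\dots,\omega_n$ and the profiles

$$k(r)=\sum_j\big(\cos\omega_jr+n^3\cos2\omega_jr\big),\qquad k'(r)=\cos\Big(\sum_j\omega_jr\Big).$$

If some $\cos\omega_jr\le0$, then $T_K(r)\ge1$ and $T_{K'}(r)\le4$. Otherwise,

$$T_{K'}(r)\le n^3\sum_j(1-\cos\omega_jr)^2\le n^3\sum_j(1-\cos2\omega_jr)^2\le T_K(r).$$

So $a\le4$. By Kronecker's theorem, we can choose $x_1,\dots,x_n$ with $\omega_jx_i$ arbitrarily close to $\pi\delta_{ij}$ modulo $2\pi$. For $x=0$ and equal weights, $E_K$ approaches $4/n$ and $E_{K'}$ approaches $4$. Hence $b\ge n$.

### 3.4 Properties for other smooth kernels

Gaussian representative sets also serve kernels that are not radial.

**Theorem 6** *Let $K$ have feature map $\phi$, and put $\Delta_i=\phi(x_i)-\phi(x)$. Suppose there is a linear map $J$ with $\|J\|\le L_1$ such that, on the support of $\mu$,*

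$$\|\Delta_i\|\le L_0,\qquad\|\Delta_i-J(x_i-x)\|\le L_2\|x_i-x\|^2 .$$

*Then, for every $g>0$,*

$$E_K(x,\mu)\le\Big[\Big(L_0+\frac{L_2}g\Big)^2+\frac{L_1^2}{2g}\Big]E_g(x,\mu).$$

**Proof** Take $x=0$ and write

$$\Delta_i=v_i^gJx_i+v_i^g(\Delta_i-Jx_i)+(1-v_i^g)\Delta_i .$$

Since $gt_iv_i^g\le1-v_i^g$,

$$\sqrt{E_K}\le L_1\Big\|\sum_i\mu_iv_i^gx_i\Big\|+\Big(L_0+\frac{L_2}g\Big)\sum_i\mu_i(1-v_i^g).$$

Apply Cauchy–Schwarz, and compare with the first term and the $n=1$ term of (1). ∎

For example, the polynomial kernel $(1+\langle x,x'\rangle)^d$ has feature map $(1,x)^{\otimes d}$. On a ball centered at the origin, the constants $L_0,L_1,L_2$ depend only on $d$ and the radius.

## 4. Computation of the Representative Set for a Grid Search

The first consequence concerns the sizes of the sets across a grid.

**Corollary 7** *Fix a dataset and its partition.*

1. *For $\epsilon\le0.9$, the size $M_g(\epsilon)$ is nondecreasing in $g$. For any finite grid, there is one ordering of $\mathbf X$ such that, for every grid value $g$, a prefix of length less than $4M_g(\epsilon)$ is $(K_g,\epsilon)$-representative.*
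2. *For $\epsilon\le0.2$ and $0<\lambda\le1$,*

$$M_{\lambda g}\Big(\frac{\lambda\epsilon}{(1-\sqrt\epsilon)^2}\Big)\le M_g(\epsilon)\le M_{\lambda g}(\lambda^2\epsilon).$$

**Proof** Monotonicity and the left inequality follow by applying Theorem 2 to each data vector. The right inequality follows from Theorem 1.

The ordering comes from the standard doubling argument. For each $j\ge0$, let $S_j$ be a smallest representative set at the largest grid value with $M_g(\epsilon)\le2^j$. Take $S_j=\emptyset$ if there is no such value. List $S_0,S_1,\dots$ without repetitions, followed by the remaining data.

If $2^{j-1}<M_g(\epsilon)\le2^j$, then $S_j$ is representative at $g$ by Theorem 2. The prefix through $S_j$ has fewer than $2^{j+1}<4M_g(\epsilon)$ elements. ∎

The second consequence is that a grid search needs only one selection step.

> **GridAESVM**
>
> 1. At the largest grid value $g_{\max}$, compute $\mathbf X^*$ and convex weights $\mu^i$ on the representatives in the block of $x_i$, with $E_{g_{\max}}(x_i,\mu^i)\le\epsilon$ for every $i$.
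> 2. Set $\beta_t=\sum_i\mu^i_t$.
> 3. For each grid point $(C,g)$, minimize $F_2$ using this $\mathbf X^*$ and this $\beta$.

**Corollary 8** *For every $C>0$ and $g\le g_{\max}$, the solution $(w^*,b^*)$ in step 3 satisfies*

$$\min F_1\le F_1(w^*,b^*)\le F_2(w^*,b^*)+C\sqrt{2C\epsilon}.$$

*If $\epsilon\le0.2$ and the weights are optimized again at $g$, with $\mathbf X^*$ unchanged, then $2\epsilon$ can be replaced by $(g/g_{\max})\,\epsilon/(1-\sqrt\epsilon)^2$.*

**Proof** By Theorem 1, every error at $g$ is at most $2\epsilon$. We now follow the argument of Corollary 3 of Nandan et al. (2013). The hinge loss is convex and $1$-Lipschitz in the score, and labels are constant on blocks. Therefore

$$l_i(w,b)\le\sum_t\mu_t^i\,l_t(w,b)+\|w\|\sqrt{2\epsilon}.$$

Summing gives $F_1\le F_2+C\|w\|\sqrt{2\epsilon}$. The optimal dual variables of $F_2$ satisfy $0\le\alpha_t\le C\beta_t/N$, and strong duality gives $\|w^*\|^2\le\sum_t\alpha_t\le C$. For the last assertion, use Theorem 2 in place of Theorem 1. ∎

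The bound of Nandan et al. is $C\sqrt{C\epsilon}$, for the kernel used in the selection. Extending it to the whole grid thus costs a factor of $\sqrt2$. Their grid spans a factor of $64$ in $g$. On their 54-dimensional forest cover data, the inclusion theorems allow the squared error to grow by $64^{27}=2^{162}$, whereas Theorem 1 allows a factor of $2$.

## 5. Comparison with Published Experiments

We ran no new experiments, but Corollary 7 can be compared with Table 2 in the arXiv version of Nandan et al. (2013). The corollary implies

$$M_{g/16}(10^{-4})\le M_g(10^{-3})\le M_{g/2}(10^{-4}).$$

For $g=4$, the reported sizes are as follows, in percent of the dataset.

| Dataset | $g=1/4,\ \epsilon=10^{-4}$ | $g=4,\ \epsilon=10^{-3}$ | $g=2,\ \epsilon=10^{-4}$ |
|---|---|---|---|
| Intrusion detection | 5.3 | 8.1 | 13.3 |
| Person activity | 5.0 | 9.2 | 13.5 |
| Seizure detection | 0.6 | 0.6 | 0.9 |
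| Forest cover | 24.9 | 44.8 | 63.5 |
| IJCNN1 | 37.4 | 54.9 | 66.0 |

The reported values also satisfy both inequalities for $g=1$ and $g=2$. This is only a consistency check, since their selection algorithm need not return smallest sets.

On the seizure data with $\epsilon=10^{-3}$, their seven selection runs take 259 seconds in total. The run at $g_{\max}$ alone takes 39 seconds and returns a set of about the same size as the others. For data whose representative sets grow quickly with $g$, reusing the largest set saves selection time at the cost of larger training problems.

## 6. Discussion

Approximate extreme points depend on the kernel much less than the kernel space itself does. For radial kernels, their dependence is described up to absolute constants by the single function $T_K$. Smoothness beyond four derivatives changes the errors only by constant factors. For Gaussian kernels with $\epsilon\le0.9$, the families of valid representative sets are exactly nested. The proofs rely on two features of the AESVM definition: the weights are nonnegative, and the target is a single point.

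Two constants remain undetermined. The largest tolerance up to which Gaussian nesting holds in all dimensions lies in $[0.9,1)$, and we do not know its value. The factor $576$ in Corollary 4 has not been optimized. Finally, Corollary 8 is a one-sided bound, like the result it extends, and does not by itself bound $F_1(w^*,b^*)-\min F_1$.
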